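# Learning Causal Rule Ensembles under Smooth Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The rules that predict an outcome need not be the rules that cause it. Invariant causal prediction separates the two, but needs several environments and, in its basic form, an unconfounded outcome. We show that for continuous features, the thresholds in the rules can replace both requirements.

Suppose that the outcome is a weighted sum of conjunctions of threshold rules plus bounded, possibly confounded noise. Suppose also that the log-density of the causal parents is $L$-Lipschitz in each coordinate, and that the confounding bias and the conditional densities of the other features are Lipschitz. For fixed $L$, we recover the causal response and all influential parents, with no false parent, from one observational sample. Its size is polynomial in the size of the ensemble and logarithmic in the number of features. For sums of decision trees with distinct, separated thresholds, we do so in polynomial time, at any depth.

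The degree of the polynomial must grow with $L$, and shared thresholds make the problem hard for statistical query algorithms.

## 1 Introduction

A scientist who fits a rule-based model usually intends to read it. A rule involving the expression levels of two genes suggests an experiment, which is worthwhile only if these genes affect the outcome. Predictive accuracy gives no such assurance. The genes may be effects of the outcome, or may share a hidden cause with it.

Godon et al. (2023) proposed that the functional form of a rule-based mechanism can make causal discovery tractable. Their Invariant Causal Set Covering Machine builds one conjunction from unconfounded data collected in several environments. They name unobserved confounding, decision trees and random forests as open directions.

In this work, we treat these three directions together, for continuous features. A threshold in the causal mechanism makes the outcome jump, and a smooth confounder cannot imitate a jump. This is the principle of regression discontinuity designs, where it yields a local effect at a threshold. Recovering an entire high-dimensional mechanism raises two further obstacles:

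- Jumps are visible only where the data lie, and confounded data can form clusters that barely overlap.
- The jump at a threshold depends on many other features and may average to zero, so finding it seems to require exhaustive search.

**Contributions.** Under the smoothness assumptions of Section 2.1, with the constant $L$ fixed:

1. We show that every ensemble of threshold conjunctions can be learned with polynomially many samples despite additive hidden confounding (Theorem 3.4). The first obstacle is removed by a dimension-free inequality that transfers accuracy between distributions (Theorem 3.1).
2. We give a polynomial-time algorithm for sums of trees with separated thresholds (Theorem 4.4). It needs no bound on depth, leaf masses or gaps between leaf values. For binary leaves, the confounder may also modify the size of the effect. The second obstacle is removed by showing that the jumps of a tree cannot all cancel (Lemma 4.2).
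3. We show that the exponent must depend on $L$, and that statistical query algorithms need a restriction on threshold sharing (Section 5).

## 2 Background and Related Work

### 2.1 Problem setting

We observe $n$ independent copies of $(X,Y)$, with $X\in[0,1]^d$. A *cut* is a pair $v=(j_v,t_v)$ of a feature and a threshold, with hyperplane $H_v=\{x_{j_v}=t_v\}$. A *box* is a product of intervals, that is, a conjunction of threshold rules. A *rule ensemble of size $s$* is a function
$$f=\sum_{i\le s}c_i\mathbf 1_{B_i},\qquad |c_i|\le1,$$
whose boxes use at most $s$ distinct cuts in total. A positive function is *$L$-regular* if its logarithm is $L$-Lipschitz in each coordinate separately.

**Assumption 2.1.** (Functional form) The outcome is $Y:=U+W f(X_A)$, where $f$ is a rule ensemble and $A$ is the set of features it uses, called the *parents*. The pair $(U,W)\in[-1,1]^2$ is hidden and unaffected by interventions on $X$. It need not be independent of $X$.

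**Assumption 2.2.** (Smoothness) For known constants $L,\Lambda\ge1$:

1. $X_A$ has an $L$-regular density $p$.
2. The confounding bias $\mu(x)=\mathbb E[U\mid X_A=x]$ is $\Lambda$-Lipschitz in each coordinate.
3. For $j\notin A$, the conditional density of $X_j$ given $(X_{-j},Y)$ is $\Lambda$-Lipschitz on $[0,1]$.

**Assumption 2.3.** (Effect size) The function $w(x)=\mathbb E[W\mid X_A=x]$ is either (a) identically $1$, or (b) $L$-regular and at least a known $\lambda>0$.

The functions $p,\mu,w$ are unknown. Case (a) includes additive confounding. Case (b) accommodates a Boolean $f$ passed through a confounded noisy channel, $Y=g(f(X_A),\xi)$, by taking $U=g(0,\xi)$ and $W=g(1,\xi)-g(0,\xi)$.

As an example, take an acyclic model in which a hidden exogenous vector, containing $U$, $W$ and the environment, may act on every feature. Features may also be effects of $Y$. Suppose that each feature is drawn from a conditional density whose logarithm is Lipschitz in its feature arguments, and that the constants for each argument $x_j$ sum to at most $L$. Conditioning and marginalization preserve regularity, so Assumption 2.2 holds with $\Lambda=L+L^2$. Faithfulness is not needed.

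**Goal:** Write $\int f$ for the Lebesgue mean of $f$. We call an ensemble $\hat f$ *$\varepsilon$-accurate* if it uses only features in $A$ and
$$\mathbb E_Q\Big|\hat f-\Big(f-\int f\Big)\Big|\le\varepsilon$$
for every distribution $Q$ of the parents with an $L$-regular density.

Such an $\hat f$ uses every influential parent. Indeed, let $X'$ resample $X_j$ given the other parents. If $\hat f$ omits $j$, then $\mathbb E|f(X)-f(X')|\le2\varepsilon$. In case (a), $\mathbb E[Y\mid do(X=x)]=\mathbb EU+f(x)$, so adding the sample mean of $Y-\hat f(X)$ to $\hat f$ estimates the interventional response.

### 2.2 Rule-based models

Set Covering Machines (Marchand and Shawe-Taylor, 2002) learn a single conjunction or disjunction. Decision trees can be learned in quasi-polynomial time (Ehrenfeucht and Haussler, 1989). Polynomial time is known for bounded-read trees under the uniform distribution (Hancock, 1993) and for general trees under smoothed product distributions (Kalai et al., 2009).

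Closest to our model, Behr et al. (2022) recover the interactions in a sum of threshold conjunctions. They assume uniform features, conjunctions on disjoint feature sets, and a bounded number of relevant features. These works learn the regression function, which differs from $f$ in our setting.

### 2.3 Invariance and discontinuities

Invariant causal prediction (Peters et al., 2016; Heinze-Deml et al., 2018) searches over feature subsets. Deciding whether a nontrivial invariant predictor exists is NP-hard even for linear models (Gu et al., 2025). Godon et al. (2023) replace the search by tests in the leaves of a conjunction. Their setting allows discrete features and noisy rules, which ours does not.

The idea that jumps are immune to smooth confounding comes from regression discontinuity designs (Hahn et al., 2001). Porter and Yu (2015) allow an unknown threshold, and Herlands et al. (2018) search for local discontinuities among several features. The closest identification result is that of Yu and Phillips (2018), who identify a threshold and its effect under endogeneity without instruments. To our knowledge, no earlier work recovers a whole rule ensemble under confounding with polynomial sample size or running time.

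## 3 Causal Rule Ensembles

**Notation.** Let $\Theta=2s\Lambda/(\delta\lambda)$, where $\delta$ is the separation defined in Section 4. We set $\delta$ and $\lambda$ to $1$ when they play no role. The letter $C$ denotes constants that depend only on $L$.

Our estimators use a bandwidth $h$ with $1/h$ an integer. We write $O^*(h)$ for a quantity bounded by $\Theta^Ch$, and call a quantity *small* if it is bounded by $\Theta^Ch^{1/C}$. Smallness is preserved by sums of $\Theta^C$ terms, by factors $\Theta^C$, and by positive powers depending only on $L$. Each proof applies these operations a fixed number of times. Taking $h\approx(\varepsilon/\Theta)^{C'}$ with $C'$ large therefore makes all small quantities less than $\varepsilon$, and all $O^*(h)$ terms less than $\sqrt h/2$.

An unmarked norm $\|\cdot\|$ is the Lebesgue $L^1$ norm.

### 3.1 Transfer between distributions

Two $L$-regular distributions can have overlap exponentially small in the dimension. Nevertheless, a rule ensemble cannot be negligible under one and large under the other.

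**Theorem 3.1.** (Transfer) *For every $L$ there is $\beta>0$ with the following property. Let $P,Q$ have $L$-regular densities on a unit cube of any dimension, and let $g=\sum_{i\le N}c_i\mathbf 1_{B_i}$ with $|c_i|\le1$. Then*
$$\|g\|_{L^1(Q)}\le N\,\|g\|_{L^2(P)}^{\beta}.$$

Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials. Our use of analytic continuation is in the spirit of work on population recovery (Moitra and Saks, 2013; Lovett and Zhang, 2015).

*Proof.* Draw $x\sim P$ and $y\sim Q$ independently. For $B_i=\prod_jI_{ij}$, put $a_{ij}=\mathbf 1[x_j\in I_{ij}]$ and $b_{ij}=\mathbf 1[y_j\in I_{ij}]$. Define the random polynomial
$$G(z)=\sum_ic_i\prod_j\big(a_{ij}+z(b_{ij}-a_{ij})\big),\qquad G(1)=g(y).$$

Let $\zeta=e^{-2L}/6$ and $V_i=\prod_j(a_{ij}+\zeta|a_{ij}-b_{ij}|)$. Given all other coordinates, $x_j$ and $y_j$ have densities in $[e^{-L},e^L]$. With $q=1-|I_{ij}|$, the square of the $j$th factor of $V_i$ thus has conditional mean at most
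$$1-e^{-L}q+3\zeta\cdot2e^Lq\le1.$$
Removing one factor at a time gives $\mathbb EV_i^2\le1$.

**A bound around $[0,1]$.** For $|z|\le\zeta$, we get $\mathbb E|G(z)|\le\sum_i\mathbb EV_i\le N$. Exchanging $x$ and $y$ gives the same bound for $|1-z|\le\zeta$. It also holds when $|z|$ and $|1-z|$ are both at most $1$, since each factor is $0$, $1$, $z$ or $1-z$. The interiors of these three regions form a connected open set $\Omega\supset[0,1]$.

**A better bound near $0$.** Let $x^{T}$ be $x$ with its coordinates in $T$ replaced by those of $y$. Then $G(z)=\sum_Tz^{|T|}\Delta_T$, where
$$\Delta_T=\sum_ic_i\prod_{j\in T}(b_{ij}-a_{ij})\prod_{j\notin T}a_{ij}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g(x^{T'}).$$
Let $E_{iT}$ be the event that $a_{ij}\ne b_{ij}$ for all $j\in T$ and $a_{ij}=1$ for all $j\notin T$. The first expression vanishes outside $\bigcup_iE_{iT}$, so the second gives
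$$|\Delta_T|\le\sum_i\mathbf 1_{E_{iT}}\sum_{T'\subseteq T}|g(x^{T'})|.$$
Swapping the coordinates of $x$ and $y$ in $T'\subseteq T$ preserves $E_{iT}$. It changes the joint density by a factor of at most $e^{2L|T'|}$. Hence
$$\mathbb E|\Delta_T|\le(1+e^{2L})^{|T|}\sum_i\mathbb E\big[|g(x)|\mathbf 1_{E_{iT}}\big].$$
Since $\sum_T\zeta^{|T|}\mathbf 1_{E_{iT}}=V_i$, for $|z|\le\zeta/(1+e^{2L})$ we obtain
$$\mathbb E|G(z)|\le\sum_i\mathbb E\big[|g(x)|V_i\big]\le N\|g\|_{L^2(P)}.$$

**Continuation.** We use the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic $\psi$ is bounded by $N$ on $\Omega$, and by $N\eta\le N$ on a closed disc in $\Omega$, then $|\psi(1)|\le N\eta^\beta$. Here $\beta>0$ depends only on $\Omega$ and the disc. Apply this to $\psi(z)=\mathbb E[\operatorname{sign}(g(y))G(z)]$ and $\eta=\|g\|_{L^2(P)}$. The case $\eta>1$ is trivial. ∎

A *flat* is a subset of $[0,1]^A$ obtained by fixing at most three coordinates. Put $\rho=pw$. On a flat, the densities $1$, $p$ and $\rho$ are $2L$-regular, with total mass between $\lambda e^{-3L}$ and $e^{3L}$. Consider a combination of $\Theta^C$ boxes with coefficients at most $\Theta^C$. By Theorem 3.1, if its $L^1$ or $L^2$ norm is small for one of these densities, both norms are small for all of them. We then call the function itself small.

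### 3.2 Jump-based representation

For a step function $g$, let $J_vg$ be its right limit minus its left limit across $H_v$. This is a function of the other coordinates.

A *grid cut* is a cut $e=(j,t)$ with $t\in\{h,2h,\dots,1-h\}$. Its kernel and its discrete jump are
$$\omega_e(x)=h^{-1}\big(\mathbf 1[t<x_j\le t+h]-\mathbf 1[t-h<x_j\le t]\big),\qquad \nabla_eg=\int g\,\omega_e\,dx_j.$$
Put $z_v(x)=\mathbf 1[x_{j_v}>t_v]-(1-t_v)$. A bar over a jump on feature $j$ denotes its Lebesgue average over the features after $j$.

**Lemma 3.2.** (Integration) *Let $g$ be an ensemble of size at most $2s$. Almost everywhere,*
$$g-\int g=\sum_vz_v\,\overline{J_vg}.\tag{1}$$
*If $c$ is the Lebesgue mean of $g$ on a box $R$, then*
$$\int_R|g-c|\le\sum_v\int_{H_v\cap\operatorname{int}R}|J_vg|.\tag{2}$$
*If $g'$ is the Lebesgue average of $g$ over a set $Z$ of features, then*
$$\Big\|g-\int g-\sum_ez_e\overline{\nabla_eg}\Big\|=O^*(h),\qquad\|g-g'\|\le\sum_{e\text{ on }Z}\|\nabla_eg\|+O^*(h).\tag{3}$$

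*Proof.* Let $g_j$ average $g$ over the features after $j$. As a function of $x_j$, it has jumps $\overline{J_vg}$ and mean $g_{j-1}$. Thus $g_j-g_{j-1}=\sum_{v\text{ on }j}z_v\overline{J_vg}$, and summing gives (1). The same identity on $R$, whose sides are at most $1$, gives (2).

Now average $g_j$ in $x_j$ over each grid cell. This preserves $g_{j-1}$, changes $g_j$ only on the at most $2s$ cells containing a cut, and produces the jumps $\overline{\nabla_eg}$. This proves the first part of (3). The second follows from its one-dimensional case, since averages over single features are commuting $L^1$ contractions. ∎

### 3.3 Measuring jumps

A *probe* $\sigma$ is a set of one, two or three grid cuts on distinct features. Write $H_\sigma$ for their flat and $\nabla_\sigma$ for the composition of their operators. The function $\nabla_\sigma f$ is an ensemble no larger than $f$. It vanishes unless each cut of $\sigma$ is at distance less than $h$ from a cut of $f$.

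For a box $B$ that does not constrain the features of $\sigma$, let
$$D(\sigma,B)=\mathbb E\Big[Y\mathbf 1_B(X)\prod_{e\in\sigma}\omega_e(X)\Big].$$

**Lemma 3.3.** (Confounding cancels)

1. *If $\sigma$ and $B$ involve only parents, then $D(\sigma,B)=\int_{B\cap H_\sigma}(\nabla_\sigma f)\rho+O^*(h)\Pr(X\in B)$.*
2. *If $\sigma$ involves a non-parent, then $D(\sigma,B)=O^*(h)$ for every $B$.*

*Proof.* In the first case, $D=\int\mathbf 1_B(p\mu+\rho f)\prod_e\omega_e$. Inside $p\mu$ and $\rho$, replace the coordinates of $\sigma$ by their thresholds. This changes $p\mu+\rho f$ by $O^*(h)p$ on the support of the kernels. Since $\int|\omega_e|=2$ and $\int_{B\cap H_\sigma}p\le e^{3L}\Pr(X\in B)$, the error is as stated. The term in $p\mu$ now vanishes because $\int\omega_e=0$.

In the second case, let $e\in\sigma$ lie on $j\notin A$. Then $|\mathbb E[\omega_e(X)\mid X_{-j},Y]|\le\Lambda h$. Bound $|Y|$ by $1+2s$, and integrate out the other kernels, non-parents first. Each contributes at most $2\max(1+\Lambda,e^L)$. ∎

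Hats denote empirical means. By Hoeffding's inequality and a union bound,
$$n\ge\Theta^Ch^{-10}\log\big(2d/(h\alpha)\big)$$
samples ensure the following event with probability at least $1-\alpha$: all $D(\sigma,B)$ and all $\mathbb E[\mathbf 1_B|\omega_e|]$, for boxes $B$ with at most $2s$ grid cuts, are estimated within $h^2$. We work on this event from now on. Regularity of $p$ also gives, for parents,
$$\tfrac12\mathbb E\big[\mathbf 1_B|\omega_e|\big]=\int_{B\cap H_e}p+O^*(h).\tag{4}$$

### 3.4 Model construction

**Theorem 3.4.** (Polynomial sample size) *Let $f$ be any rule ensemble of size at most a known $s$, and let Assumptions 2.1, 2.2 and 2.3(a) hold. For $\varepsilon,\alpha\in(0,1)$, there is an estimator that returns an $\varepsilon$-accurate ensemble with probability at least $1-\alpha$ from*
$$n=(2s\Lambda/\varepsilon)^{C}\log(2d/\alpha)$$
*samples, where $C$ depends only on $L$.*

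Thresholds may be shared or arbitrarily close. The estimator uses exhaustive search.

*Proof.* Let $\mathcal B$ be the set of boxes with at most $s$ grid cuts. Below, a box paired with a probe never constrains that probe's features. The estimator has four steps.

1. Let $\hat A$ contain the features of every probe with $|\sigma|\le2$ and $|\hat D(\sigma,B)|>\sqrt h$ for some $B\in\mathcal B$. Let $\mathcal B'$ be the boxes of $\mathcal B$ that use only $\hat A$.
2. Keep a grid cut $e$ on $\hat A$ if $|\hat D(e,B)|>\sqrt h$ for some $B\in\mathcal B'$.
3. For each kept $e$, choose $\hat J_e$ to minimize
$$\max_{B\in\mathcal B'}\Big|\hat D(e,B)-\tfrac12\hat{\mathbb E}\big[J\mathbf 1_B|\omega_e|\big]\Big|\tag{5}$$
over combinations $J$ of $s$ boxes of $\mathcal B'$ with coefficients in $[-1,1]$. For other cuts, put $\hat J_e=0$.
4. Return $\hat f=\sum_ez_e\overline{\hat J_e}$.

By Lemma 3.3, $\hat A\subseteq A$, and every kept cut has $\nabla_ef\ne0$. At most $2s$ grid cuts have this property.

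We use one observation twice. If $g=\sum_{i\le2s}c_i\mathbf 1_{B_i}$ with $|c_i|\le1$, and each $\int_{B_i}gp$ is small, then $g$ is small. Indeed,
$$\int g^2p=\sum_ic_i\int_{B_i}gp.$$
Rounding a box to the grid changes these integrals by only $O^*(h)$.

First, let $\sigma$ consist of one or two cuts on parents, at least one of which is outside $\hat A$. All its statistics in Step 1 are at most $\sqrt h$. By Lemma 3.3 and the observation, $\nabla_\sigma f$ is small.

Next, let $e$ lie on $\hat A$. Average $\nabla_ef$ over $A\setminus\hat A$ and round its boxes to the grid. The result $J'_e$ is a candidate in Step 3. By (3) and the previous paragraph, $\nabla_ef-J'_e$ is small. Lemma 3.3 and (4) then show that (5) is small at $J'_e$.

Consequently, (5) is small at $\hat J_e$. This follows from minimality if $e$ is kept, and from Step 2 otherwise. Hence $\hat J_e-J'_e$ has a small $p$-integral on every box of $\mathcal B'$, and is small by the observation.

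Thus $\hat J_e-\nabla_ef$ is small for every $e$, and zero for all but $2s$ cuts. By (3), $\|\hat f-(f-\int f)\|$ is small. This difference has $O(s^2)$ boxes, so Theorem 3.1 makes it small under every $L$-regular $Q$. ∎

## 4 Causal Forests of Threshold Rules in Polynomial Time

We now remove the exhaustive search when the rules are organized in trees.

**Assumption 4.1.** (Separated forest) The function $f$ is a sum of decision trees with leaf values in $[0,1]$ and at most $s$ internal nodes in total. All thresholds lie in $[\delta,1-\delta]$. Distinct nodes that test the same feature have thresholds at least $\delta$ apart.

A feature may occur any number of times, including on the same path. We identify an internal node $v$ with its cut, and write $R_v$ for the box of inputs that reach it. We discard unreachable branches. Constant trees do not affect the target and are omitted, so $f$ is an ensemble of size at most $2s$.

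For a set $S$ of nodes on distinct features, let $H_S$ be their flat and $J_S$ the composition of their jump operators. Since the cuts are distinct, $J_vf$ vanishes outside $R_v$, and $J_Sf=0$ unless $S$ lies on one path of one tree.

### 4.1 The jumps of a tree cannot all cancel

**Lemma 4.2.** (No cancellation) *Let $g$ be a $[0,1]$-valued tree on a box $R$, with at most $s$ nodes and distinct cuts. Let $\rho$ be $\ell$-regular with $\int_R\rho\le1$. If $|\int_{H_v\cap R}(J_vg)\rho|\le\eta$ for every node $v$, then*
$$\min_c\int_R|g-c|\rho\le6s\,(e^\ell s\eta)^{1/K},\qquad K=2+2\ell e^\ell.$$

The proof tracks two expectiles (Newey and Powell, 1987) of $g$ in each node. Their distance, suitably weighted, is almost subadditive along the tree.

*Proof.* For a node or leaf $\nu$, let $m_\nu=\int_{R_\nu}\rho$. Define $a_\nu^+$ and $a_\nu^-$ as the respective roots in $a$ of
$$\int_{R_\nu}\big[K(g-a)_+-(a-g)_+\big]\rho,\qquad\int_{R_\nu}\big[(g-a)_+-K(a-g)_+\big]\rho.\tag{6}$$
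Both expressions decrease with slopes between $-Km_\nu$ and $-m_\nu$. The interval $[a_\nu^-,a_\nu^+]\subseteq[0,1]$ contains the $\rho$-mean of $g$ on $R_\nu$. Put
$$\Phi_\nu=m_\nu^{1/K}(a_\nu^+-a_\nu^-),\qquad\gamma=e^\ell s\eta.$$
At a leaf, $\Phi_\nu=0$. We claim that a node $\nu$ with children $1,2$ satisfies
$$\Phi_\nu\le\Phi_1+\Phi_2+2\gamma^{1/K}.\tag{7}$$

**The children's intervals nearly meet.** Let $(j,t_0)$ be the cut of $\nu$. Let $a$ be the $\rho$-mean of $g$ on the slice of $R_\nu$ just left of $t_0$. Let $\varphi_+(t)$ and $\varphi_-(t)$ integrate $(g-a)_+\rho$ and $(a-g)_+\rho$ over the slice $x_j=t$ of $R_\nu$, and put $\varphi=\varphi_+-\varphi_-$.

Then $\varphi(t_0-)=0$. Each jump of $\varphi$ comes from one node in the subtree of $\nu$, and equals that node's integral in the hypothesis. The jumps therefore total at most $s\eta$ in absolute value. Between them,
$$|\varphi'|\le\ell(\varphi_++\varphi_-)=\ell\varphi+2\ell\varphi_-.$$
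Apply Grönwall's inequality outward from $t_0$, along the side $I_i$ of child $i$. It gives $\varphi\le\gamma+2\ell e^\ell\int_{I_i}\varphi_-$ on $I_i$. Integrating over $I_i$ yields
$$\int_{R_i}(g-a)_+\rho\le K\int_{R_i}(a-g)_+\rho+\gamma.$$
By the slope bound, $a_i^-\le a+\gamma/m_i$. Symmetrically, $a_i^+\ge a-\gamma/m_i$. Thus the distance $r_i$ from $a$ to $[a_i^-,a_i^+]$ satisfies
$$r_i\le\min(1,\gamma/m_i)\le(\gamma/m_i)^{1/K}.$$

**Combining the children.** The expressions in (6) add over the children. Hence $a_\nu^+$ is an average of $a_1^+$ and $a_2^+$, with weights proportional to $k_im_i$ for some $k_i\in[1,K]$. With $\pi_i=m_i/m_\nu$, the weight of child $i$ is at most
$$\frac{K\pi_i}{(K-1)\pi_i+1}\le\pi_i^{1/K},$$
by the weighted AM–GM inequality. The same holds for $a_\nu^-$. Therefore
$$a_\nu^+-a_\nu^-\le\sum_i\pi_i^{1/K}\big[(a_i^+-a)_++(a-a_i^-)_+\big]=\sum_i\pi_i^{1/K}(a_i^+-a_i^-+r_i).$$
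Multiplying by $m_\nu^{1/K}$ proves (7).

At the root, (7) gives $\Phi\le2s\gamma^{1/K}$. If $\bar g$ is the $\rho$-mean there, the definition of $a^+$ and $m\le1$ give
$$\int_R|g-a^+|\rho=\frac{K+1}{K-1}\,m\,(a^+-\bar g)\le3\Phi.\qquad∎$$

**Corollary 4.3.** (Local tests suffice) *Let $S$ be a nonempty set of nodes on distinct features, and let $\Pi\subseteq H_S$ be a flat with at most two fixed coordinates. A coordinate fixed outside $S$ must avoid the thresholds. Suppose that*
$$\Big|\int_\Pi(J_Sf)\rho\Big|\le\eta,\qquad\Big|\int_{\Pi\cap H_r}(J_{S\cup\{r\}}f)\rho\Big|\le\eta$$
*for every node $r$ on a free coordinate of $\Pi$. Then $\int_\Pi|J_Sf|\le\Theta^C\eta^{1/C}$.*

*Proof.* We may assume that $S$ lies on one path. Let $v$ be its deepest node. On $\Pi$, we have $J_Sf=\pm\mathbf 1_R(g_1-g_0)$. Here $R$ is the trace of $R_v$, and $g_0,g_1$ are the one-sided restrictions of the two subtrees of $v$.

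A cut $r$ of $g_i$ occurs neither in $g_{1-i}$ nor on the boundary of $R$. Thus $J_{S\cup\{r\}}f=\pm\mathbf 1_RJ_rg_i$. Lemma 4.2, applied to $e^{-3L}\rho$, shows that each $g_i$ is within $\Theta^C\eta^{1/C}$ of a constant $c_i$ in $L^1(R,\rho)$.

The first hypothesis now bounds $|c_1-c_0|\int_R\rho$ in the same form, and hence also $\int_\Pi|J_Sf|\rho$. Theorem 3.1 passes to Lebesgue measure. ∎

### 4.2 The algorithm

For each detected cut, the algorithm finds a box in its hyperplane that carries almost all of the jump. We call this box a *wall*. The walls then determine regions on which each jump is nearly constant.

**Algorithm 1.** Its inputs are the sample, $h<\delta/4$, and two small thresholds $\tau,\tau'$. The proof specifies these in terms of $L,\Theta,h$.

1. **Detect nodes.** Call a probe significant if $|\hat D(\sigma,[0,1]^d)|>\sqrt h$. Among the cuts of significant probes, group those on the same feature that are at most $h$ apart. Each group is a *detected node* $v$; choose a representative $e_v$. Two nodes are *linked* if they occur in one significant probe. Let $\hat A$ be the set of features of detected nodes.

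   For a set $S$ of detected nodes, let $\hat D(S,B)$ sum $\hat D(\sigma,B)$ over all ways of choosing, for each $v\in S$, either $e_v$ or one of its two grid neighbours.

2. **Build walls.** The detected cuts divide each feature's range into *segments*. For each detected $v$, consider $S=\{v\}$ and all $S=\{v,r\}$ with $r$ detected on another feature.
   - If $|\hat D(S,[0,1]^d)|\le\tau$ for all these $S$, the wall $\Gamma_v$ is empty.
   - Otherwise, for $k\in\hat A\setminus\{j_v\}$, test each grid cell $I$ at distance at least $h$ from the representatives on $k$. Its segment is *active* if $|\hat D(S,\{x_k\in I\})|>\tau h$ for some such $S$ not involving $k$.
   - In this second case, $\Gamma_v$ is the relatively open box in $H_v$ whose $k$th side is the convex hull of the active segments, possibly empty. Features outside $\hat A$ are unconstrained.

3. **Partition.** For each detected $v$, start with the cube and the nonempty walls of the nodes linked to $v$. While a region has walls in its interior, split it at a detected cut that crosses none of them, and that either contains one or has walls on both sides. Then partition $H_v$ into *pieces* according to the pair of regions immediately to its left and right.

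4. **Estimate jumps.** Give $\hat J_v$ a constant value on each piece $B$, viewed as a box that leaves $j_v$ unconstrained.
   - In case (a), use $\hat D(\{v\},B)\big/\tfrac12\hat{\mathbb E}[\mathbf 1_B|\omega_{e_v}|]$, clipped to $[-1,1]$, or $0$ if the denominator is zero.
   - In case (b), use the sign of $\hat D(\{v\},B)$ if its absolute value exceeds $\tau'$, and $0$ otherwise.

5. **Integrate.** Return $\hat f=\sum_vz_{e_v}\overline{\hat J_v}$.

**Theorem 4.4.** (Polynomial time) *Let Assumptions 2.1, 2.2 and 4.1 hold, with $s$ and $\delta$ known. Suppose that Assumption 2.3(a) holds, or that Assumption 2.3(b) holds and all leaf values are $0$ or $1$. For $\varepsilon,\alpha\in(0,1)$, put*
$$M=\Big(\frac{2s\Lambda}{\delta\lambda\varepsilon}\Big)^{C},$$
*where $C$ depends only on $L$. From $n=M\log(2d/\alpha)$ samples, Algorithm 1 returns an $\varepsilon$-accurate ensemble in $O(d^3Mn)$ arithmetic operations, with probability at least $1-\alpha$.*

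*Proof.* We follow the steps of the algorithm.

**Detection.** Suppose that each cut $e$ of a probe is within $h$ of a node $v$, and that these nodes form the set $S$. Then
$$\nabla_\sigma f=\Big(\prod_e\theta_e\Big)J_Sf,\qquad\theta_e=1-|t_e-t_v|/h.$$
By Lemma 3.3, each detected node therefore corresponds to one true node within $h$ of its representative. In particular, $\hat A\subseteq A$. Linked nodes belong to the same tree.

The weights of the grid cuts adjacent to a node sum to $1$. Hence, for the boxes used by the algorithm,
$$\hat D(S,B)=\int_{B\cap H_S}(J_Sf)\rho+O^*(h)\Pr(X\in B)+O(h^2).\tag{8}$$
In the analysis, we place detected cuts at their true positions. Their order is unchanged, and the integrals in Steps 4 and 5 change by $O^*(h)$.

The nearest grid cut to a node has weight at least $1/2$. Applying Corollary 4.3 with the insignificant probes formed from nearest grid cuts gives two facts:

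- **(F1)** If $v$ is undetected, then $J_vf$ is small.
- **(F2)** If $u,v$ lie on different features and are not linked, then $J_{\{u,v\}}f$ is small. This includes the case where either is undetected.

**Each wall lies in its node's region.** Fix a detected $v$ and $k\in A\setminus\{j_v\}$. Consider a segment of feature $k$ that is not contained in the corresponding side of $R_v$. On some slice $x_k=t'$ of this segment, $J_vf$ vanishes.

All cuts inside the segment are undetected. On every other slice of it, the norm of $J_vf$ is therefore at most
$$\sum_{u\text{ undetected on }k}\|J_{\{u,v\}}f\|,$$
which is small by (F2).

On the same slices, the norm of $J_{\{v,r\}}f$ is at most $1/\delta$ times this bound. This holds because $J_vf$ is constant in $x_{j_r}$ on a strip of width $\delta$ on each side of $H_r$.

By Theorem 3.1 and (8), there is a small $\tau$ such that all cell statistics in this segment are at most $\tau h$. If $k\notin\hat A$, the segment is all of $[0,1]$, and integrating over it bounds the whole-cube statistics of $v$ by a small $\tau$ as well. Choose $\tau$ to satisfy both bounds. Then the segment is inactive in the first case, and the wall is empty in the second. We conclude that
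$$\Gamma_v\subseteq R_v\cap H_v.\tag{9}$$

**The jump is small outside its wall.** Suppose first that all whole-cube statistics of $v$ are at most $\tau$. Then (8) controls the hypotheses of Corollary 4.3 for detected $r$, and (F2) controls them for undetected $r$. So $J_vf$ is small.

Otherwise, $H_v\setminus\Gamma_v$ is covered, up to a null set, by slices $x_k=t$ in inactive segments. Fix $k$, and let $\eta(t)$ be the largest absolute value of the integrals in Corollary 4.3 on this slice.

Outside a set of $t$ of measure $O^*(h)$, the slice lies in a tested cell containing no threshold. The slice integrals vary by $O^*(h)$ over such a cell. By (8), those involving only detected nodes are at most $\tau+O^*(h)$. Those involving an undetected $r$ have small absolute integral in $t$, by (F2).

Thus $\eta$ has a small integral over the inactive segments. Corollary 4.3, Jensen's inequality and a sum over $k$ give
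$$\int_{H_v\setminus\Gamma_v}|J_vf|\quad\text{is small.}\tag{10}$$

**The partition exists.** The walls in a region belong to nodes of one true tree. Let $u$ be their lowest common ancestor. By (9), $H_u$ crosses none of these walls. It contains one if $u$ is among their nodes, and otherwise has walls on both sides.

If $u$ is detected, it is a permitted cut. If not, move it left to the nearest detected cut on its feature. Such a cut exists, because a wall lies to the left and walls have their positions and endpoints at detected cuts, $0$ or $1$. For the same reason, the moved cut crosses no wall. It either contains a wall or still has walls on both sides.

Every split removes a wall or divides the walls into two nonempty sets. By induction, $m\ge1$ walls require at most $2m-1$ splits, whichever permitted cuts are chosen. So there are at most $2s$ regions and $4s^2$ pieces for each $v$. Every piece is a box.

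**Jumps are nearly constant on pieces.** Let $c_B$ be the Lebesgue mean of $J_vf$ on a piece $B$. By (2),
$$\int_B|J_vf-c_B|\le\sum_{u:\,j_u\ne j_v}\int_{H_u\cap\operatorname{int}B}|J_{\{u,v\}}f|.$$
Terms with $u$ not linked to $v$ are small by (F2).

Suppose that $u$ is linked to $v$, and take a point of $H_u\cap\operatorname{int}B$. The points just beside it in direction $j_v$ lie in interiors of regions, and hence outside $\Gamma_u$. They stay outside for a distance $\delta$ on both sides, because walls end at thresholds. The term for $u$ is thus at most $\delta^{-1}\int_{H_u\setminus\Gamma_u}|J_uf|$, which is small by (10).

Hence $(J_vf-c_B)\mathbf 1_B$ is small.

**Estimation.** By Theorem 3.1 and (8),
$$\hat D(\{v\},B)-c_B\int_{B\cap H_v}\rho\quad\text{is small.}\tag{11}$$
In case (a), $\rho=p$. Clipping cannot increase the distance to $c_B\in[-1,1]$. So (4) and (11) show that $|\hat J_v-c_B|\int_{B\cap H_v}p$ is small.

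In case (b), $J_vf$ takes values in $\{-1,0,1\}$. Rounding $c_B$ to this set at most doubles $|J_vf-c_B|$, so (11) still holds. Let $\tau'$ be its bound. Then $\hat J_v=c_B$ unless $\int_{B\cap H_v}\rho\le2\tau'$.

In both cases, $\hat J_v-J_vf$ is small. By (1) and (F1), so is $\hat f-(f-\int f)$. This difference has $O(s^3)$ boxes, and Theorem 3.1 gives $\varepsilon$-accuracy.

Step 1 computes $O((d/h)^3)$ averages. The other steps involve at most $s$ features and take $n\cdot\operatorname{poly}(s,1/h)$ operations. ∎

## 5 Limits of the Approach

Some smoothness assumption is unavoidable. If $X$ is uniform and $Y=\mathbf 1[X>1/2]$, the same data arise by drawing $Y$ first and then drawing $X$ from the corresponding half-interval. We now examine the other two restrictions.

### 5.1 The exponent must depend on $L$

**Proposition 5.1.** (Sample size) *Let $k$ be odd, $s=d=2^k-1$, $\Lambda=L+L^2$ and $\delta=1/2$. Consider an estimator that is $1/8$-accurate with probability at least $2/3$ whenever Assumptions 2.1, 2.2, 2.3(a) and 4.1 hold. It needs $n\ge\frac13(s+1)^{L/3-1}$ samples.*

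*Proof.* Let $Z$ be a hidden uniform sign. Given $Z$, draw the features independently with density proportional to $e^{ZLx}$. Take $W=1$ and consider two models.

- In the first, $f=0$ and $Y=U=\mathbf 1[Z=1]$.
- In the second, $U=0$ and $f$ is a complete tree of depth $k$. Each node tests its own feature at $1/2$, and $f=1$ when most turns go right.

Both models satisfy the assumptions. Their centred targets differ by $1/2$ everywhere, so the estimator distinguishes them.

Given $Z$, each turn independently goes against $Z$ with probability $(1+e^{L/2})^{-1}$. The two outcomes therefore differ with probability at most $2^ke^{-Lk/4}\le(s+1)^{1-L/3}$. The total variation distance between the samples is at most $n$ times this, and must be at least $1/3$. ∎

### 5.2 Shared thresholds are computationally hard

A statistical query algorithm accesses the data through expectations of bounded functions, each answered up to a tolerance. The next statement is a direct consequence of the classical parity bound.

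**Proposition 5.2.** (Shared thresholds) *Let $X$ be uniform and $Y=f(X)$. A statistical query algorithm that is $1/8$-accurate for all trees with at most $d$ nodes, with shared thresholds allowed, needs $d^{\Omega(\log d)}$ queries or tolerance $d^{-\Omega(\log d)}$.*

*Proof.* For $k=\lfloor\log_2d\rfloor$, these trees include the $N=\binom dk$ parities of $k$ bits $\mathbf 1[x_j>1/2]$. The sign of a $1/8$-accurate estimate predicts the parity with error at most $1/4$. Blum et al. (1994) show that learning $N$ pairwise orthogonal sign functions to this error, with tolerance at least $N^{-1/3}$, takes $\Omega(N^{1/3})$ queries. ∎

Theorem 3.4 learns these same trees from polynomially many samples, so this obstacle is computational.

## 6 Conclusion

For continuous features with regular densities, a mechanism made of threshold rules can be learned from one observational sample despite smooth hidden confounding. The sample size is polynomial for every rule ensemble under additive confounding, and the running time is polynomial for separated forests. The accuracy guarantee extends to every $L$-regular distribution of the parents, including those that barely overlap the data.

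The results establish tractability, and the exponents are too large for practical use. Our bound on the exponent grows at least exponentially in $L$, while the lower bound is linear. Closing this gap remains open, as does handling discrete features, noisy rules, and, in polynomial time, thresholds shared by a bounded number of nodes.
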